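# EXACT LINE SEARCH BY RADICALS FOR PSEUDO-CONVEX FUNCTIONS WITH POLYNOMIAL GRADIENT DIRECTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The finite convergence of the Higgins-Polak algorithm presupposes exact minimization on affine sets, and its guard step calls for exact minimization on a segment. We determine when the latter can be done by radicals, under two assumptions: the gradient of the cost is a scalar multiple of a polynomial vector field, and some level surface has a point with at least three nonzero principal curvatures. Let $d$ be the degree of the line search equation. We show that its Galois group is the full symmetric group, except for one explicit family of functions. Radicals suffice if and only if $d\le 4$, or the function belongs to this family and $d\le 8$. No polynomial belongs to the family. The bound 8 is attained by a strictly convex function on a half-space, for which the whole algorithm can be carried out by radicals on polytopes.

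## KEY WORDS

Exact line search, Pseudo-convex functions, Finite convergence, Galois groups.

## 1. INTRODUCTION

Consider the problem

$$\mathbf{P}:\quad \min_{x\in C} f(x), \tag{1.1}$$

where $C\subset\mathbb{R}^n$ is convex and compact and $f(\cdot)$ is continuously differentiable and pseudo-convex. In [1] Higgins and Polak give an algorithm which solves **P** in finitely many iterations when $C$ is a polytope. It combines the affine minimizations of von Hohenbalken [2] with a *guard step*, which is implemented by solving exactly the problem

$$\mathbf{LS}:\quad \min_{s\in[0,1]} f(p+sv). \tag{1.2}$$

They note that the need for exact minimizers limits the admissible costs, and they give an implementation for a quadratic. We ask how far beyond quadratics one can go. Since a segment is a polytope, an obstruction to solving **LS** applies to every finite method for **P**.

Suppose that $\nabla f$ is a scalar multiple of a polynomial vector field. This covers polynomials, rational functions, logarithmic barriers, products of powers of polynomials, and smooth increasing transforms of these. Then **LS** leads to a polynomial equation of some degree $d$. The Abel-Ruffini theorem does not decide whether this equation is solvable, because for a fixed cost its coefficients depend on only $2n$ parameters and may be very special. For example, consider

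$$f(x)=\frac{1+\|x\|^2}{z}+z^{j},\qquad x=(z,y)\in(0,\infty)\times\mathbb{R}^{n-1},\quad n\ge4 . \tag{1.3}$$

We shall see that **LS** cannot be solved by radicals when $j=4$, where $d=5$. It can be when $j=7$, where $d=8$.

Earlier results of this kind in optimization concern particular or generic problems. In [3] Bajaj uses Galois theory to show that the Fermat-Weber problem is not solvable by radicals. In [4] Nie and Ranestad compute the algebraic degree of generic polynomial programs. The closest work is in the theory of foliations, where $d$ is the degree of the foliation by level surfaces [5]. In [6] Beltrán, Falla Luza, Marín and Nicolau, following Cerveau and Déserti, study plane foliations whose tangencies with lines form a Galois covering, and exhibit solvable groups in every degree. Thus no bound on $d$ holds in the plane. We know of no earlier classification of these groups for foliations by hypersurfaces in higher dimensions.

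In this paper we treat every such cost having at least three nonzero principal curvatures at some point of a level surface. Theorem 4.4 identifies the only family whose Galois group can fail to be symmetric. Theorem 5.1 then gives a necessary and sufficient condition for solvability, and Proposition 5.3 shows that the resulting bound $d\le8$ is attained.

The method of combining primitivity with a transposition is standard (see [7,8]). We also use the classical Maschke-Pick-Berwald characterization of quadrics (see [9]), the idea, going back to B. Segre, that a hypersurface with many lines is a quadric, and an extension theorem for meromorphic functions [10]. The main new steps are to show that a general flex line has at most two flexes, and to find all foliations for which it has two.

## 2. PRELIMINARIES

Let $U\subset\mathbb{R}^n$ be open and convex, and let $f:U\to\mathbb{R}$ be continuously differentiable and pseudo-convex. The following is assumed throughout Sections 2-5.

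**Assumption 2.1:** (i) There is a real polynomial vector field $A$, whose components have no common factor, such that $\nabla f(x)$ is a scalar multiple of $A(x)$ for all $x\in U$. (ii) At some point where $\nabla f\neq0$, the level surface has at least three nonzero principal curvatures. In particular, $n\ge4$. ■

Where $\nabla f\ne0$, the level surfaces are graphs of solutions of an analytic first order system. Hence they are smooth, and (ii) is meaningful.

**Definition 2.1:** The *line search polynomial* is $g(s)\triangleq\langle A(p+sv),v\rangle$, where the components of $p,v$ are indeterminates. We denote its degree in $s$ by $d$, and its Galois group over $\mathbb{C}(p,v)$ by $G$. ■

The polynomial $\langle A(x),v\rangle$ is linear in $v$ with coprime coefficients, and $x=p+sv$ is an invertible substitution. Hence $g$ is irreducible and $G$ is transitive.

The form $\omega\triangleq\sum A^i dx^i$ satisfies $\omega\wedge d\omega=0$ on an open set, and hence identically. It therefore defines a foliation $\mathcal F$ of complex projective space $\mathbb{P}^n$. We recall some standard facts [5]. The singular set $Z$ of $\mathcal F$ has dimension at most $n-2$. Near any point outside $Z$, the leaves are the level sets of a holomorphic function $\phi$ with nonzero gradient, called a *first integral*. On a line where $g\not\equiv0$ there are $d$ roots, counting multiplicities and roots at infinity, and these points do not depend on the affine chart.

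Let $\mathbb{G}$ be the Grassmannian of lines in $\mathbb{P}^n$. Let $T$ be the set of pairs $(x,L)$ such that $x\notin Z$ and $L$ is tangent to $\mathcal F$ at $x$. Both are smooth and irreducible of dimension $2n-2$. The projection $\pi:T\to\mathbb{G}$ has degree $d$, and its monodromy group is $G$ [7, Section I]. Thus $d$ and $G$ are invariant under complex projective changes of coordinates.

The *rank* of a quadric, or of a polynomial of degree two, is that of its homogeneous quadratic form. We shall repeatedly use two facts: a form of rank at least 3 is irreducible, and a form of rank at least 5 cannot vanish on a subspace of codimension 2.

**Definition 2.2:** We say that $f(\cdot)$ is *exceptional* if, in suitable coordinates $(z,y)\in\mathbb{C}\times\mathbb{C}^{n-1}$ obtained by a complex projective transformation, $\mathcal F$ is given by

$$d(q/z)+\sigma(z^2)\,dz=0, \tag{2.1}$$

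where $q(z,y)$ has degree two and rank at least 5, and $\sigma$ is a rational function. The *reduced degree* $e$ is $d/2$ if $f(\cdot)$ is exceptional, and $d$ otherwise. ■

In the exceptional case, write $w\sigma(w)=a(w)/b(w)$ in lowest terms. Then (2.1) becomes $b(z^2)(z\,dq-q\,dz)+a(z^2)\,dz=0$. This form has coprime coefficients, since the components of $\nabla_yq$ are coprime and $q(0,y)$ is not constant. On a general line parametrized by $z$ we have $q=\alpha z^2+\beta z+\gamma$, so that

$$g(z)=(\alpha z^2-\gamma)\,b(z^2)+a(z^2). \tag{2.2}$$

Hence $d$ is even, and $G$ preserves the partition of the roots into pairs $\pm z$.

**Theorem 2.1:** ([10, Definition 1 and Theorem 2]; the Grassmannian case is credited there to Babakhanian and Hironaka.) A function which is meromorphic near a compact irreducible curve in $\mathbb{G}$ agrees near that curve with a rational function on $\mathbb{G}$. ■

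The next result is the Maschke-Pick-Berwald theorem. We include a proof because we need it for complex hypersurfaces which may be degenerate.

**Proposition 2.2:** Let $W$ be a germ of a smooth complex hypersurface whose second fundamental form has rank at least 3. Suppose that whenever a line meets $W$ with multiplicity at least 3, it does so with multiplicity at least 4. Then $W$ is an open piece of a quadric of rank at least 5.

**Proof:** Write $W$ as the graph of $\psi$ and let $B\triangleq\psi''$. Since $B$ is irreducible, the hypothesis gives $\psi'''(v,v,v)=3\eta(v)B(v,v)$ for a holomorphic 1-form $\eta$. Let $M(w,v)\triangleq(\partial_w\eta)(v)-\eta(w)\eta(v)$. Differentiation gives

$$\psi''''(w,v,v,v)=3M(w,v)B(v,v)+6\eta(v)\eta(w)B(v,v)+6\eta(v)^2B(v,w).$$

Setting $w=v$, polarizing, and comparing with this formula, we obtain

$$[3M(w,v)-M(v,w)]\,B(v,v)=2M(v,v)B(v,w).$$

By irreducibility $M(v,v)=\lambda B(v,v)$ for a function $\lambda$, and the same identity then gives $M=\lambda B$. Thus $\eta$ is closed. Writing $\eta=-d\theta/\theta$, we find $\theta''=\kappa\psi''$ with $\kappa=-\lambda\theta$. Symmetry of $\theta'''$ gives $d\kappa(w)B(v,v)=d\kappa(v)B(v,w)$, so $\kappa$ is constant. Hence $\theta=\kappa\psi+l$ with $l$ affine.

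The third derivative of $\kappa\psi^2/2+l\psi$ along any line is $\theta\psi'''+3\theta'\psi''=0$. This function is therefore a polynomial of degree at most two. The resulting quadric contains $W$ and is smooth along it, since $\theta\neq0$. Its rank is $\operatorname{rank}B+2$. ■

## 3. FLEX LINES

Let $(x,L)\in T$, let $v$ be the direction of $L$, and let $\phi',\phi'',\phi'''$ be the derivatives at $x$ of a first integral. Near $x$, the polynomial $g$ is a nonvanishing multiple of $\frac{d}{ds}\phi(x+sv)$. Hence $x$ is a multiple root if and only if $\phi''(v,v)=0$.

We call $(x,L)$ a *flex* if $\phi''(v,v)=0$ and the second fundamental form $\phi''|_{\ker\phi'}$ has rank at least 3. By Assumption 2.1 the rank condition holds on a nonempty Zariski open set. Over this set the flex directions form irreducible quadrics. Thus the flexes form an irreducible variety $F$ of dimension $2n-3$.

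A flex is *ordinary* if $\phi'''(v,v,v)\neq0$ and the covectors $\phi'$ and $\phi''(v,\cdot)$ are independent.

**Proposition 3.1:** If $d\ge3$, the ordinary flexes form a dense Zariski open subset of $F$.

**Proof:** The independence condition holds on such a set. Suppose that $\phi'''(v,v,v)=0$ throughout $F$. By Proposition 2.2, infinitely many quadrics of rank at least 5 are then tangent to $\mathcal F$. Fix one of them, $Q_0$. Any other meets $Q_0$ only in $Z$, since there is only one local leaf through a nonsingular point. It therefore cuts on $Q_0$ a divisor of degree 4 supported on components of $Z$.

There are finitely many such divisors, so infinitely many of the quadrics cut the same one. The ratio of the equations of two of these has no zeros or poles on the normal variety $Q_0$, and is constant there. Hence they all lie in a pencil spanned by $Q_0$ and some $Q_1$. It follows that $Q_0\,dQ_1-Q_1\,dQ_0$ is parallel to $\omega$ on infinitely many hypersurfaces, and hence everywhere. Its restriction to a line has degree at most 2, so $d\le2$. ■

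From now until Theorem 4.4 we suppose that $d\ge3$. A line carries finitely many ordinary flexes, so the closure $D$ of $\pi(F)$ is an irreducible hypersurface in $\mathbb{G}$.

Let $(x,L)$ be an ordinary flex. For lines near $L$, the function $s\mapsto\langle\nabla\phi(p+sv),v\rangle$ has one critical point near $s=0$, which is nondegenerate. Let $\delta(p,v)$ be its critical value. At $p=x$ we have

$$d\delta(\dot p,\dot v)=\phi''(v,\dot p)+\phi'(\dot v). \tag{3.1}$$

This is nonzero. By the Morse lemma with parameters, $\pi$ is a *fold* at $(x,L)$: in suitable coordinates it is $(\theta,\xi)\mapsto(\theta^2,\xi)$. It maps the germ of $F$ isomorphically onto the branch $\{\delta=0\}$ of $D$.

**Proposition 3.2:** There are a dense Zariski open set $D^\circ$ of smooth points of $D$ and a number $\nu\in\{1,2\}$ with the following property. On every line in $D^\circ$, the polynomial $g$ has exactly $\nu$ multiple roots, and each is an ordinary flex.

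**Proof:** A conormal to $D$ has the form $\alpha(\dot p)+\beta(\dot v)$. The span of the covectors $\alpha,\beta$ does not depend on the parametrization of the line. By (3.1), it has dimension two at a general line of $D$.

Consider the variety of pairs $(y,L)$ such that $L\in D$ and $y$ is a multiple root on $L$. Let $Y$ be a component which dominates $D$. Then $\dim Y=2n-3$. Let $\Sigma$ be the closure of its projection to $\mathbb{P}^n$. The lines through a point form a family of dimension $n-1$, so $\dim\Sigma\ge n-2$.

If $\dim\Sigma=n-2$, then $D$ contains all lines through a general $y\in\Sigma$. Taking $p=y$ gives $\beta=0$, a contradiction.

If $\dim\Sigma=n-1$, a general $y\in\Sigma$ lies outside $Z$, and the fiber of $Y$ consists of all tangent lines at $y$. The second fundamental form then vanishes at $y$. Differentiating the tangency condition along $Y$ shows that the conormal is the right side of (3.1), evaluated at $y$. Its two covectors are dependent, again a contradiction.

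Hence $\Sigma=\mathbb{P}^n$, and $Y$ is the closure of $F$. The points of $Y$ which are not ordinary flexes project into a proper subvariety of $D$. This gives $D^\circ$ and a constant $\nu\ge1$.

To show that $\nu\le2$, let $x$ be a flex on $L\in D^\circ$, and let $K\triangleq\ker\phi'\cap\ker\phi''(v,\cdot)$. By (3.1), $K$ is the same for all flexes on $L$. A form of rank at least 3 cannot vanish on a hyperplane, so there is a $w\in K$ with $\phi''(w,w)\neq0$.

Fix $c\in\mathbb{C}$, and rotate $L$ about $x+cv$ by setting

$$L_\varepsilon:\quad s\mapsto x+sv+(s-c)\varepsilon w .$$

Up to terms of third order in $(s,\varepsilon)$, the derivative of $\phi$ along $L_\varepsilon$ is

$$-c\varepsilon^2\phi''(w,w)+\tfrac12\phi'''(v,\,sv-c\varepsilon w,\,sv-c\varepsilon w).$$

Its critical value is $\delta=\varepsilon^2E(c)+O(\varepsilon^3)$, where

$$E(c)\triangleq-c\,\phi''(w,w)+\frac{c^2}{2}\left[\phi'''(v,w,w)-\frac{\phi'''(v,v,w)^2}{\phi'''(v,v,v)}\right]. \tag{3.2}$$

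In particular, since $E(0)=0$, rotation about a flex in any direction of $K$ has contact of order at least three with $D$. This holds for every flex on $L$, and $\delta$ is a local equation of the smooth hypersurface $D$. Hence $E(c)=0$ whenever $x+cv$ is a flex. But $E$ is a nonzero polynomial of degree at most two. ■

A small loop around $D$ near a line of $D^\circ$ thus gives an element $\tau\in G$ which is a product of $\nu$ disjoint transpositions. Each exchanges two roots which merge at a flex.

**Proposition 3.3:** Suppose that $G$ preserves a partition of the roots into at least two blocks. Then, on some line of $D^\circ$, two merging roots belong to different blocks. Consequently each block has at most $\nu$ elements.

**Proof:** By the Galois correspondence, there is a rational function $\chi$ on $T$ whose values on a general fiber distinguish exactly the blocks. It is not the pullback of a rational function on $\mathbb{G}$.

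Choose a general point $x$ and a general 2-plane through $x$ in its tangent hyperplane. The lines through $x$ in this plane form a compact curve $\Lambda\subset\mathbb{G}$. Two of them have a flex at $x$, and by the general choice both lie in $D^\circ$. At these two pairs $(x,L)$ the map $\pi$ is a fold. At all other pairs $(x,L)$ with $L\in\Lambda$, it is a local isomorphism.

Suppose that merging roots always lie in the same block. Then $\chi$ has equal values on the two sheets of each fold. It therefore descends from $(x,L)$ to a meromorphic germ at $L$, for every $L\in\Lambda$. These germs are compatible, and define a meromorphic function near $\Lambda$. By Theorem 2.1 this function is rational. Its pullback agrees with $\chi$ on an open subset of $T$, and hence everywhere, which is a contradiction.

It follows that some $\tau$ exchanges two blocks. Since $\tau$ moves only $2\nu$ roots, the blocks have size at most $\nu$. ■

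**Theorem 3.4:** If $\nu=1$, then $G$ is the symmetric group $S_d$.

**Proof:** By Proposition 3.3, $G$ is primitive. A primitive group containing a transposition is symmetric [11, Theorem 3.3A]. ■

## 4. LINES WITH TWO FLEXES

We now suppose that $\nu=2$ and show that $f(\cdot)$ is exceptional. The flexes over $D^\circ$ form a connected complex manifold $F^\circ$. We write its points as $(x_1,x_2,L)$, where $x_1$ is the given flex point and $x_2$ is the other. Exchanging them is an involution of $F^\circ$.

Represent $x_1,x_2$ locally by vectors in $\mathbb{C}^{n+1}$, and let $h_i$ be a linear form defining the tangent hyperplane of $\mathcal F$ at $x_i$. A variation of $L$ is a pair $(\dot x_1,\dot x_2)$ of vectors modulo $L$. By (3.1), a variation fixing $x_1$ is tangent to $D$ if and only if $h_1(\dot x_2)=0$. The same holds with the indices exchanged. After scaling $h_2$, the tangent space of $D$ is therefore given by

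$$h_2(\dot x_1)+h_1(\dot x_2)=0. \tag{4.1}$$

The forms $h_1,h_2$ are independent, and the directions which they annihilate form the space $K$ of Section 3.

Let $t_2$ be the value at $x_1$ of a local first integral, and let $t_1$ be the value at $x_2$ of another. Then $dt_2$ and $dt_1$ are nonzero multiples of $h_1(\dot x_1)$ and $h_2(\dot x_2)$, respectively. By (4.1) they are independent on $F^\circ$. Hence the local level sets $N(t)$ of $t=(t_1,t_2)$ are families of lines of dimension $2n-5$. We write $\partial_i$ for $\partial/\partial t_i$, and identify quadratic forms with symmetric bilinear forms.

**Proposition 4.1:** Near any point of $F^\circ$ there are a quadratic form $Q(t)$ of rank at least 5 and linear forms $\ell_1(t),\ell_2(t)$, all holomorphic in $t$, such that:

(i) The quadric $Q(t)=0$ contains the lines of $N(t)$, and its tangent hyperplane at $x_i$ is $\ker h_i$.

(ii) $\partial_iQ=\ell_i^2$, $\ \ell_i(x_i)=0$, and $\ell_i(x_j)\ne0$ for $j\neq i$.

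(iii) For each $i$, $t$ is locally a function of $x_i$ alone. This function is a submersion, and its level sets are open pieces of $\Sigma_i(t)\triangleq\{Q=\ell_i=0\}$.

**Proof:** If $x_1$ is fixed and $L$ moves among its flex lines, then $\dot v\in K$, so $t$ is constant. The projection $(x_1,x_2,L)\mapsto x_1$ is a submersion because the flex is ordinary. Hence $t$ descends to a submersion near $x_1$, and likewise near $x_2$.

Consider the map $(L,c)\mapsto x_1+cx_2$ from $N(t)\times\mathbb{C}$ to $\mathbb{P}^n$. The tangent space of $N(t)$ is defined by (4.1) and $h_1(\dot x_1)=h_2(\dot x_2)=0$. It follows that the image of the differential is the hyperplane $\ker(h_1+ch_2)$. By the constant rank theorem, the image near $c=0$ is a smooth hypersurface $W$. Through each of its points passes an $(n-3)$-dimensional family of lines lying locally in $W$.

The second fundamental form of $W$ at $x_1$ is nonzero, because the tangent hyperplane turns with $c$. It vanishes on the flex directions at $x_1$ near $v$. Hence it is proportional to that of the leaf, and has rank at least 3 at $x_1$ and nearby. At each nearby point its null directions form an irreducible quadric of dimension $n-3$, in which the directions of the lines in $W$ are Zariski dense. Proposition 2.2 now shows that $W$ lies in a quadric $Q(t)=0$ of rank at least 5.

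The form $Q(t)$ is the unique solution, up to scale, of linear equations with holomorphic coefficients. It may therefore be chosen holomorphic. From the tangent hyperplanes along $L$ we obtain $Q(x_i,\cdot)=\lambda h_i$, with the same $\lambda\neq0$ for both $i$. This proves (i).

Differentiate $Q(x_i,x_j)=0$ along $F^\circ$ and use (4.1). We find

$$\dot Q(x_1,x_2)=0,\qquad \dot Q(x_i,x_i)=-2\lambda h_i(\dot x_i).$$

Thus $Q_1\triangleq\partial_1Q$ satisfies $Q_1(x_1,x_1)=Q_1(x_1,x_2)=0$ and $Q_1(x_2,x_2)\ne0$. The flex lines at $x_1$ near $L$ span $\ker h_1$. Hence

$$Q_1(x_1,\cdot)=\lambda_1(x_1)\,Q(x_1,\cdot)$$

on the local level set $\Sigma$ of $t$, which has dimension $n-2$.

By symmetry of the forms, $(\lambda_1(x)-\lambda_1(x'))Q(x,x')=0$ for $x,x'\in\Sigma$. If $\lambda_1$ were not constant on $\Sigma$, then $Q$ would vanish on the span of $\Sigma$, which has codimension at most two. This is impossible. The span cannot have codimension exactly two either, since $\Sigma$ would then be open in it. Therefore $Q_1-\lambda_1Q$ has rank one. Treating $x_2$ in the same way, we obtain

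$$\partial_iQ=\lambda_iQ+\ell_i^2$$

with $\lambda_i,\ell_i$ holomorphic in $t$, $\ell_i(x_i)=0$, and $\ell_i(x_j)\ne0$ for $j\neq i$.

Equality of mixed derivatives shows that $(\partial_2\lambda_1-\partial_1\lambda_2)Q$ vanishes on $\ker\ell_1\cap\ker\ell_2$. Hence $\partial_2\lambda_1=\partial_1\lambda_2$, and rescaling $Q$ makes both $\lambda_i$ zero. This proves (ii). Finally, $h_i$ and $\ell_i$ are independent, so $\Sigma_i(t)$ is smooth of dimension $n-2$ at $x_i$. This completes the proof of (iii). ■

By (ii), $\ell_1,\ell_2$ are independent and $\ell_1\partial_2\ell_1=\ell_2\partial_1\ell_2$. Let $m_i\triangleq\partial_i\ell_i$. Then, for some function $\kappa$,

$$\partial_2\ell_1=\kappa\ell_2,\qquad \partial_1\ell_2=\kappa\ell_1,\qquad \partial_2m_1,\ \partial_1m_2\in\operatorname{span}(\ell_1,\ell_2). \tag{4.2}$$

Let $\Pi(t)\triangleq\ker\ell_1\cap\ker\ell_2$. Up to scalar factors, the forms $Q$, $\ell_i$ and $m_i|_\Pi$ depend only on the point of $F^\circ$. Since $F^\circ$ is connected and has the involution described above, any vanishing or proportionality relation among these forms which holds on an open set also holds with the indices exchanged. We refer to this as *symmetry*.

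**Proposition 4.2:** The subspace $\Pi(t)$ does not depend on $t$.

**Proof:** Let $\Gamma(t)\triangleq\Sigma_1(t)\cap\Sigma_2(t)$. This is the quadric $Q|_\Pi=0$, of dimension $n-3$. We first show that $\Gamma(t)\subset Z$.

Each $\Sigma_i(t)$ has rank at least 3, so it is irreducible and its singular set has dimension at most $n-4$. The pairs $(\xi,t)$, with $\xi$ a smooth point of $\Sigma_1(t)$ and $t$ in a small polydisc, form a connected manifold. Near $x_1$, the projection to $\xi$ has full rank and $\omega\wedge dt_2=0$. Hence the projection has full rank on a dense set, and the identity holds throughout. The same is true for $\Sigma_2$, with $dt_1$ in place of $dt_2$.

If $\Gamma(t)\not\subset Z$, choose a point of $\Gamma(t)\setminus Z$ which is smooth on both $\Sigma_i(t)$, and a first integral $\phi$ near it. Locally, $\phi$ is a function of $t_2$ alone on the family $\Sigma_1$, and of $t_1$ alone on the family $\Sigma_2$. The two families meet near this point for all nearby $t$. Hence these two functions are equal, and so both are constant. Then $\phi$ is constant on an open set, which is absurd.

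Thus the sets $\Gamma(t)$ sweep out a set of dimension at most $n-2$. For general $t$, a general point $\xi$ of any component of $\Gamma(t)$ can be moved holomorphically with $t$. By (4.2),

$$\ell_i(\partial_i\xi)=-m_i(\xi),\qquad \ell_i(\partial_j\xi)=0\quad(j\neq i). \tag{4.3}$$

If $m_1(\xi)m_2(\xi)\neq0$, the swept set would have dimension $n-1$. Hence $m_1m_2=0$ on $\Gamma(t)$.

By (4.2) it suffices to prove that both $m_i|_\Pi$ vanish. Suppose not. By symmetry, both are nonzero for general $t$. The nonzero form $Q|_\Pi$ is then proportional to the restriction of $m_1^2$, $m_2^2$ or $m_1m_2$. In the first two cases, symmetry makes $m_1|_\Pi$ and $m_2|_\Pi$ proportional. So in all cases $Q|_\Pi$ is proportional to $m_1m_2|_\Pi$.

Suppose first that $\ell_1,\ell_2,m_1,m_2$ are independent for general $t$. The form $Q$ vanishes on $V_i\triangleq\Pi\cap\ker m_i$. Let $\xi(t)$ be a holomorphic section of $V_1$. Then (4.3) holds, and also $m_1(\partial_2\xi)=0$ and $Q(\xi,\partial_2\xi)=0$. When $m_2(\xi)\neq0$, the space $V_1$ and the vector $\partial_2\xi$ span $\ker\ell_1\cap\ker m_1$. Hence

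$$Q(\xi,\cdot)\in\operatorname{span}(\ell_1,m_1).$$

By continuity this holds on all of $V_1$. Likewise $Q(\xi,\cdot)\in\operatorname{span}(\ell_2,m_2)$ on $V_2$. So the kernel of $Q$ contains $V_1\cap V_2$, which has codimension four. This contradicts $\operatorname{rank}Q\ge5$.

In the remaining case, $\operatorname{span}(\ell_1,\ell_2,m_1)=\operatorname{span}(\ell_1,\ell_2,m_2)$. By (4.2) this space is stable under both derivatives, so it is constant. Let $V$ be its common kernel, of codimension three. For fixed $\xi\in V$, the covector $Q(\xi,\cdot)$ is independent of $t$. It vanishes on $\Pi$, since $Q|_\Pi$ is proportional to $m_1^2|_\Pi$. These covectors span a space of dimension at least $\operatorname{rank}Q-3\ge2$. Hence they define $\Pi$, which is therefore constant. This contradicts $m_1|_\Pi\neq0$. ■

**Proposition 4.3:** If $\nu=2$, then $f(\cdot)$ is exceptional.

**Proof:** Choose a basis $X_0,X_1$ of the fixed space $\operatorname{span}(\ell_1,\ell_2)$ with $X_0(x_i)\neq0$. For one fixed parameter $t^0$, let $z\triangleq X_1/X_0$ and $q\triangleq Q(t^0)/X_0^2$. Let $z_i,q_i$ be their values at $x_i$. By Proposition 4.1(ii), $z_1\ne z_2$ and $Q(t)/X_0^2=q-P_t(z)$, where $P_t$ has degree at most two and

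$$\partial_iP_t(\zeta)=c_i(t)(\zeta-z_i)^2,\qquad c_i(t)\neq0. \tag{4.4}$$

Near $x_i$, the maps $(z,q)$ and $t$ are submersions with the same level sets. By Proposition 4.1(i), $\mathcal F$ is given there by $dq=P_t'(z_i)\,dz$. Thus $\mathcal F$ is given globally by $dq=R\,dz$, where $R$ is a rational function which is locally constant on the fibers of $(z,q)$. The general fiber is irreducible, so $R$ is a rational function of $z$ and $q$. Moreover, for general $t$,

$$P_t(z_i)=q_i,\qquad P_t'(z_i)=R(z_i,q_i).$$

Use $(z,q)=(z_1,q_1)$ as parameters in place of $t$, and write

$$P_t(\zeta)=q+R\cdot(\zeta-z)+\mu\,(\zeta-z)^2 .$$

Its differential in the parameters is

$$(dq-R\,dz)+(dR-2\mu\,dz)(\zeta-z)+d\mu\,(\zeta-z)^2 .$$

Equation (4.4) with $i=1$ gives $2\mu=R_z+RR_q$. Hence $dR-2\mu\,dz=R_q(dq-R\,dz)$. Equation (4.4) with $i=2$ then gives $R_q=2/(z-z_2)$. Evaluating $P_t$ and $P_t'$ at $z_2$, we obtain

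$$z_2=z-\frac{2}{R_q},\qquad q_2=q+\frac{2R_z}{R_q^2},\qquad R(z_2,q_2)=-R-\frac{2R_z}{R_q}. \tag{4.5}$$

The last equation is an identity of rational functions. The same formulas hold with the indices exchanged, so $(z,q)\mapsto(z_2,q_2)$ is an involution.

Suppose that $R$ has a pole of order $k\ge1$ along a curve $q=\psi(z)$. Approach a general point of this curve, and let $\varepsilon\triangleq q-\psi(z)$. Then $R_q$ has exact order $\varepsilon^{-k-1}$ and $R_z=O(\varepsilon^{-k-1})$. The involution moves the point by $O(\varepsilon^{k+1})$, so $R(z_2,q_2)/R\to1$. The last equation of (4.5) gives the limit $-1$. This contradiction shows that $R$ is a polynomial in $q$, with coefficients rational in $z$.

Suppose that its degree in $q$ is at least two. Let $q\to\infty$ at a general fixed $z$. Then $z_2\to z$, $\ q_2-q=O(1)$, and $R_z/R_q=O(q)=o(R)$. We obtain the same contradiction. Hence $R=r_1(z)q+r_0(z)$, with $r_1\neq0$.

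The map $z\mapsto z-2/r_1(z)$ is now a rational involution other than the identity. It is therefore a Möbius map with two fixed points. Choose $X_0,X_1$ so that these are $0$ and $\infty$. This is allowed because $z_1,z_2$ are not fixed. Repeating the argument in these coordinates gives $z_2=-z$ and $r_1=1/z$. The last equation of (4.5) reduces to $r_0(-z)=-r_0(z)$. Hence $-r_0(z)/z=\sigma(z^2)$ for a rational $\sigma$, and $dq=R\,dz$ becomes (2.1). ■

**Theorem 4.4:** Let $f(\cdot)$ satisfy Assumption 2.1. If $f(\cdot)$ is not exceptional, then $G=S_d$. If it is exceptional, then $d=2e$, the roots fall into $e$ pairs, and $G$ induces $S_e$ on the pairs.

**Proof:** For $d\le2$ this follows from transitivity and (2.2). Let $d\ge3$. If $f(\cdot)$ is not exceptional, then $\nu=1$ by Proposition 4.3, and Theorem 3.4 applies.

If $f(\cdot)$ is exceptional, (2.2) gives an invariant partition into pairs. By Proposition 3.3 there is no coarser invariant partition with at least two blocks, so the action on the pairs is primitive. By the same proposition, some $\tau$ exchanges two pairs. It moves at most four roots, so it fixes all other pairs. The induced group is therefore $S_e$. ■

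## 5. APPLICATION

We now return to the guard step. Call a segment $[p,p+v]\subset U$ *proper* if $\nabla f$ does not vanish on it and

$$\langle\nabla f(p),v\rangle<0<\langle\nabla f(p+v),v\rangle .$$

On any other segment, pseudo-convexity shows that an endpoint or a global minimizer solves **LS**. The proper segments form an open set. This set is nonempty: at the point in Assumption 2.1(ii), take a short segment centered there in a direction of nonzero principal curvature.

**Definition 5.1:** Let $\mathbb{F}\subset\mathbb{C}$ be a countable field. A minimizer is *expressible by radicals* over $\mathbb{F}$ if it lies in a field obtained from $\mathbb{F}(p,v)$ by finitely many successive root extractions. We say that **LS** is *solvable by radicals* if, for some $\mathbb{F}$, the proper segments with such a minimizer do not form a null set. Solvability by other root finding operations is defined in the same way. ■

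This covers every terminating program which uses arithmetic, the given root operations, and countably many fixed constants. The program may be designed for the particular cost, may branch on arbitrary tests, and need not have bounded running time.

**Theorem 5.1:** Let $f(\cdot)$ satisfy Assumption 2.1 and have reduced degree $e$.

(i) **LS** is solvable by radicals if and only if $e\le4$. Equivalently, either $d\le4$, or $f(\cdot)$ is exceptional and $d\in\{6,8\}$.

(ii) **LS** is solvable by square roots if and only if $e\le2$.

(iii) For $k\ge4$, **LS** is solvable by radicals together with roots of polynomials of degree at most $k$ if and only if $e\le k$.

When the stated condition holds, the minimizer is expressible on almost every proper segment.

**Proof:** A minimizer on a proper segment is a root of $g$. On a general segment it is found by solving one equation of degree $e$, followed in the exceptional case by one square root, as (2.2) shows. This proves sufficiency.

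For necessity, enlarge $\mathbb{F}$ to contain the coefficients of $A$ and all roots of unity. The pairs $(p,v)$ whose components are algebraically dependent over $\mathbb{F}$ form a null set. Hence $g$ has a root in a permitted tower of fields for some algebraically independent pair.

Since $g$ is irreducible, its splitting field lies in the normal closure of that tower. The Galois group of this closure is solvable in case (i) and is a 2-group in case (ii). In case (iii), its nonabelian composition factors are subquotients of $S_k$. These properties pass to subgroups and quotients. They therefore pass to the group of $g$ over $\mathbb{F}(p,v)$, to its subgroup $G$, and, by Theorem 4.4, to $S_e$. This gives $e\le4$, $e\le2$ and $e\le k$, respectively. ■

**Corollary 5.2:** A polynomial satisfying Assumption 2.1 is never exceptional. In particular, let $f(\cdot)$ be any pseudo-convex polynomial on $\mathbb{R}^n$, $n\ge4$, with bounded sublevel sets and coprime partial derivatives. Then **LS** is solvable by radicals if and only if $f(\cdot)$ is quadratic or quartic.

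**Proof:** Suppose that a polynomial $f(\cdot)$ is exceptional. In the coordinates of (2.1), it is a rational function whose poles form a single hyperplane. Let $u\triangleq q/z$. The general fibers of $(z,u)$ are irreducible and $f$ is constant on them. Hence $f=\Phi(z,u)$, with $\Phi$ rational and $\Phi_z=\sigma(z^2)\Phi_u$.

A pole of $\Phi$ along a curve other than $z=\text{const}$ would give poles of $f$ on quadrics spanning infinitely many different hyperplanes. Thus $\Phi=\sum_{j\le k}\Phi_j(z)u^j$. The differential equation makes the leading coefficient $\Phi_k$ constant, and $k\ge1$.

Since $q$ is not constant on $z=0$, the terms of this sum cannot cancel to remove the pole of $u^k$ there. So $f$ has a pole along $z=0$. In homogeneous coordinates $u=Q/(X_0X_1)$, so the same argument gives a pole along $z=\infty$. This is a contradiction.

For the second statement, take a sublevel set above the minimum value. Its farthest point from the origin has $n-1$ nonzero principal curvatures, so Assumption 2.1 holds with $A=\nabla f$. Then $e=d=\deg f-1$, and $\deg f$ is even. Apply Theorem 5.1(i). ■

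The bounds of Theorem 5.1 are attained even if exact minimization is required on all affine sets.

**Proposition 5.3:** Let $n\ge4$ and $k\ge2$, and let $f(\cdot)$ be given by (1.3) with $j=2k-1$. Then $f(\cdot)$ is strictly convex on $U=\{z>0\}$, satisfies Assumption 2.1, and is exceptional with $d=2k$. Its minimizer on any nonempty affine section of $U$ can be computed by arithmetic, at most one root of a polynomial of degree $k$, and at most one square root.

**Proof:** We have $f=(1+\|y\|^2)/z+z+z^{2k-1}$. The second derivative of the first term in the direction $(\dot z,\dot y)$ is

$$2\,(\dot z^2+\|z\dot y-\dot zy\|^2)/z^3,$$

which is positive definite. The other terms are convex. Hence Assumption 2.1 holds. Equation (2.1) holds with $q=1+\|x\|^2$ and $\sigma(w)=(2k-1)w^{k-1}$, and (2.2) gives $d=2k$.

If $z$ is constant on the affine set, the problem is one of linear least squares. Otherwise, minimizing $\|y\|^2$ on each slice gives an affine function $y(z)$, computed by linear algebra. Write $1+z^2+\|y(z)\|^2=\alpha z^2+\beta z+\gamma$, where $\alpha,\gamma\ge1$. The minimizer has $z=\sqrt w$, where $w$ is the unique positive root of

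$$(2k-1)w^k+\alpha w-\gamma=0. \tag{5.1}$$

■

For $k=4$, equation (5.1) is a quartic. Let $C\subset U$ be a polytope given by its vertices, and set $f=+\infty$ outside $U$. Every affine minimization in Subprocedure 4.1 of [1] then has a solution in $U$, and the finite termination proofs of [1] apply unchanged. Thus Algorithm 4.1 of [1] solves **P** by radicals for a cost with $d=8$.

By contrast, the exponent $j=4$ in (1.3) gives $g=4z^5+\alpha z^2-\gamma$. Since $d=5$ is odd, this cost is not exceptional, and radicals fail on almost every proper segment.

## 6. CONCLUSION

Under Assumption 2.1, we have determined exactly when the line search in the guard step of [1] can be done by radicals. The degree of the line search equation must be at most 4, except for the family (2.1), where it may be as large as 8. Within this class, no method based on radicals can solve **P** exactly on all polytopes beyond degree 8, and the algorithm of [1] attains that degree.

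Two cases are not covered. The first is that of irrational gradient directions, such as those of a linear function plus the square root of a quadratic. The second is that of level surfaces with at most two nonzero principal curvatures. The appendix shows that no degree bound holds with one nonzero curvature. The case of two, which includes positively curved surfaces in $\mathbb{R}^3$, remains open.

## APPENDIX: A counter example

We show that Assumption 2.1(ii) cannot be omitted. For $k\geq1$, let $f(x)\triangleq(x^1)^{2k}+(x^2)^{2k}$ on $\mathbb{R}^n$, where $x^1,x^2$ are the first two components of $x$. This convex function satisfies Assumption 2.1(i), and its level surfaces have at most one nonzero principal curvature. Here

$$g(s)=v^1(p^1+sv^1)^{2k-1}+v^2(p^2+sv^2)^{2k-1}, \tag{A.1}$$

so $d=2k-1$. Suppose that $v^1v^2\neq0$, and let $\theta$ be the real $(2k-1)$-th root of $-v^2/v^1$. The real root of (A.1) is

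$$s=\frac{\theta p^2-p^1}{v^1-\theta v^2}. \tag{A.2}$$

The denominator is nonzero, since $\theta v^2$ and $v^1$ have opposite signs. Hence one radical suffices, although $d$ is arbitrarily large.
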